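\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{ap}{Assumption}[section]
\newtheorem{lm}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rk}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\ee}{\mathbb E}
\newcommand{\pp}{\mathbb P}
\newcommand{\rr}{\mathbb R}
\newcommand{\bb}{\mathbb B}
\newcommand{\one}{\mathbf 1}
\newcommand{\LL}{\mathcal L}
\newcommand{\WW}{\mathcal W}
\newcommand{\PPP}{\mathscr P}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\dv}{div}
\allowdisplaybreaks

\begin{document}

\title[An Explicit Method without Invariant-Measure Bias]
{An Explicit Two-Stage Method without Invariant-Measure Bias for Superlinear and Non-contractive SODEs}
\author{Claude}
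\date{Autonomous unpublished manuscript}

\begin{abstract}
We construct an explicit one-step method, with state-dependent step-size, for elliptic SODEs with superlinear coefficients and multiplicative noise. Its invariant measure is exactly that of the equation, for every admissible step-size. Each step evaluates the drift once and the diffusion coefficient twice. The equation need not be reversible, the drift is only measurable, and the diffusion coefficient is only H\"older continuous. The numerical law converges to the target exponentially fast in $\WW_1$ distance, uniformly in the step-size, and the bound has no discretization term. We also prove that the second evaluation cannot be dropped in dimension $d\ge2$, and that no algorithm converges faster than exponentially in the number of evaluations.
\end{abstract}

\maketitle

\section{Introduction}

We study the long-time simulation of the stochastic ordinary differential equation (SODE)
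\begin{align}\label{SDE}
\mathrm dX_t=b(X_t)\dd t+\sigma(X_t)\dd W(t),\quad t>0,
\end{align}
where $b:\rr^d\to\rr^d$ and $\sigma:\rr^d\to\rr^{d\times m}$ may grow superlinearly and $W$ is an $m$-dimensional Wiener process. For dissipative and elliptic coefficients, Eq.~\eqref{SDE} has a unique invariant measure $\pi$. In general no formula for its density is available. The usual way to sample from $\pi$ is therefore to run the Euler--Maruyama (EM) scheme
\begin{align*}
Y_{n+1}=Y_n+b(Y_n)\tau+\sigma(Y_n)\big(W((n+1)\tau)-W(n\tau)\big),
\end{align*}
or a variant of it, and to accept a bias that depends on the step-size $\tau$.

Much is known about this bias. It was expanded in powers of $\tau$ in \cite{TT90}, and methods with bias of higher order were designed in \cite{AVZ14}. Non-asymptotic bounds were proved in \cite{PP23} for multiplicative noise and in \cite{LWX} for H\"older drift. For superlinear coefficients the EM scheme diverges \cite{HJK11}, and one turns to adaptive \cite{FG20} or tamed \cite{LN26} schemes. Our starting point is the work of Liu, Wang, Wu and Zhang \cite{LWWZ} on explicit modified Euler methods. For $C^3$ coefficients, multiplicative noise and contractivity at infinity, they proved that
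\begin{align}\label{old}
\WW_1(\LL(Y_n),\pi)\le C_*e^{-\lambda\tau n}+C^*\tau|\ln\tau| .
\end{align}
Because of the last term, the work that \eqref{old} requires for a given accuracy is polynomial, rather than logarithmic, in the inverse accuracy.

Two ways of removing such a term are known. A Metropolis correction \cite{RT96} does so, but it needs the density of $\pi$. Alternatively, one may simulate the transitions of Eq.~\eqref{SDE} exactly \cite{BR05,BZ20}, which has recently become possible at finite expected cost \cite{BJL26}; see \cite{CCDR26} for related rejection methods for gradient drifts. The number of evaluations in one transition is then random.

We show that the bias can be removed by an ordinary explicit method with a fixed number of evaluations per step. The simplest case is $\sigma=I$ and $|b|\le1/(2\ell)$. Let $E_n$ be standard exponential variables, let $\theta_n$ be uniform on the unit sphere, and put
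\begin{align}\label{toy}
Y_{n+1}=Y_n\pm\ell E_n\theta_n\quad\text{with probabilities }\ \tfrac12\pm\ell\, b(Y_n)\cdot\theta_n .
\end{align}
The increment has mean $\tau b(Y_n)$ and second moment $\tau I$, where $\tau=2\ell^2/d$, so this is a weak Euler scheme. Yet it preserves $\pi$ exactly, for every such $b$, gradient or not (Example \ref{ex}). Our main result, Theorem \ref{thm-main}, achieves the same for superlinear coefficients and multiplicative noise, under weaker assumptions than those of \cite{LWWZ}. The method has two stages, and its piecewise constant interpolation satisfies
\begin{align*}
\WW_1(\LL(Y(t)),\pi)\le C_*e^{-\lambda t},\quad t\ge0,
\end{align*}
with $C_*$ and $\lambda$ independent of $\tau$. Theorems \ref{thm-one} and \ref{thm-opt} show that the second stage is necessary and that the exponential rate is optimal. We know of no earlier method with a fixed number of evaluations per step that preserves the invariant measure of a general non-reversible SODE, even for additive noise.

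The principle is as follows. Let $L$ be the generator of Eq.~\eqref{SDE}. Since $\pi$ annihilates the range of $L$, it annihilates the range of $L\Psi$ for every smoothing operator $\Psi$. We choose $\Psi$ so that $L\Psi$ generates a jump process, and three difficulties arise. First, the kernel of $\Psi$ must have a Newtonian pole adapted to $\sigma\sigma^T$, and must be a subsolution away from the pole. Second, $L$ differentiates this kernel, whereas $\sigma$ is not differentiable. Third, $\Psi1$ must be constant. We meet all three requirements by freezing $\sigma$ at an auxiliary point and using a Newtonian potential in $2d$ variables.

Several ingredients have precedents. Levi functions with a nonnegative remainder underlie the walk on ellipsoids for boundary value problems \cite{ENS89}; there the operators appear in the opposite order, and the coefficients are differentiated. Wibisono \cite{Wib18} observed that a forward--backward splitting of the Langevin dynamics has no bias, although its backward step is not implementable in general. Skewed signs and exponential increments as in \eqref{toy} occur in the approximate schemes of \cite{ILNVZ} and \cite{JL00}. We borrow state-dependent steps from \cite{FG20} and exponential holding times from \cite{BV18}.

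Section \ref{sec2} describes the method and states the results. Section \ref{sec3} establishes positivity, the factorization of the generator, and moment estimates. Section \ref{sec4} proves the main theorem, and Section \ref{sec5} proves the two optimality statements.

\section{Settings and main results}\label{sec2}

We write $|\cdot|$ for Euclidean and operator norms, $\|\cdot\|$ for the Hilbert--Schmidt norm, $\jb x=(1+|x|^2)^{1/2}$, and $\bb_r=\{|x|<r\}$. The law of $Z$ is $\LL(Z)$. The Wasserstein-1 distance is $\WW_1$, and the total variation distance $d_{\rm TV}$ takes values in $[0,1]$. Set
\[
a=\sigma\sigma^T,\qquad Lf=b\cdot\nabla f+\tfrac12\,a:D^2f .
\]
We fix constants $K\ge1$, $\gamma\ge1$, $\kappa\in[0,(\gamma+1)/2]$, $\alpha\in(0,1]$ and $p\ge\gamma+1$.

\begin{ap}\label{A1}
The drift $b$ is Borel measurable, and for all $x\in\rr^d$,
\begin{gather*}
|b(x)|\le K\jb x^\gamma,\qquad \|\sigma(x)\|\le K\jb x^\kappa,\qquad a(x)\ge K^{-2}I,\\
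\|\sigma(x)-\sigma(y)\|\le K\big(\jb x^{\gamma-\kappa}|x-y|\big)^\alpha\quad\text{whenever }|x-y|\le\jb x^{\kappa-\gamma}.
\end{gather*}
\end{ap}

\begin{ap}\label{A2}
For all $x\in\rr^d$,
\[
x\cdot b(x)+\tfrac{p-1}2\|\sigma(x)\|^2\le K-K^{-1}\jb x^{\gamma+1}.
\]
\end{ap}

\begin{rk}
Assumptions 2.1--2.3 of \cite{LWWZ} force $\sigma$ to be bounded, and they imply ours with $\kappa=0$ and $\alpha=1$. We impose neither monotonicity nor contractivity at infinity, and $\kappa>1$ allows superlinear noise.

By \cite[Chapters 7 and 10]{SV79}, Eq.~\eqref{SDE} has a unique weak solution, which is non-explosive and Feller. The Lyapunov function $\jb x^p$ yields an invariant probability measure $\pi$, and Dynkin's formula gives
\begin{align}\label{inv}
\int Lu\dd\pi=0,\quad\forall~u\in C_c^2(\rr^d).
\end{align}
We use no other property of $\pi$. Our proof also shows that only one probability measure satisfies \eqref{inv}.
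\end{rk}

\begin{ex}\label{ex}
We verify the claim about \eqref{toy}, for any invariant probability measure $\pi$ of that equation. Let $\omega_d$ be the area of the unit sphere of $\rr^d$. For $f\in C_c^\infty(\rr^d)$ set
\[
\psi(z)=\frac2{\omega_d}\int_{|z|}^\infty e^{-r/\ell}r^{1-d}\dd r,\qquad u(x)=\int\psi(z)f(x+z)\dd z .
\]
The distribution $\frac12\Delta\psi+\delta_0$ is the law of $\ell E_0\theta_0$, and $\nabla u(x)=2\ell\,\ee[\theta_0f(x+\ell E_0\theta_0)]$. Therefore
\[
Lu(x)=\ee\big[(1+2\ell\, b(x)\cdot\theta_0)f(x+\ell E_0\theta_0)\big]-f(x)=\ee[f(Y_1)\,|\,Y_0=x]-f(x).
\]
Since $b$, $u$ and the derivatives of $u$ are bounded, $\int Lu\dd\pi=0$. Thus \eqref{toy} preserves $\pi$.
\end{ex}

We now define the general method. For $\zeta=(\eta,z)\in\rr^d\times\rr^d$ write $r=|\zeta|$. With $\omega=\omega_{2d}$, $F(r)=(1-r^\alpha)_+^2$ and $\nu=1-\frac1{2d}$, put
\begin{gather*}
\Theta(\zeta)=\frac2\omega\int_r^\infty F(s)s^{1-2d}\dd s,\qquad
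H(\zeta)=-\frac{F'(r)}{\omega\, r^{2d-1}}=\frac{2\alpha}\omega(1-r^\alpha)_+\,r^{\alpha-2d},\\
\widetilde H(\eta,z)=\tfrac12H(\eta,z)+\tfrac12\nu^dH(\nu\eta,z).
\end{gather*}
Then $H$ is a probability density, $\frac12\Delta\Theta=H$ away from the origin, and
\[
\mu:=\int\Theta\dd\zeta=\frac1d\int_0^1sF(s)\dd s=\frac{\alpha^2}{2d(1+\alpha)(2+\alpha)} .
\]
For $\tau>0$ let $\delta=(\tau/\mu)^{1/2}$. The local step-size, the shape of the increment, and the range of the auxiliary point are
\[
h(x)=\tau\jb x^{-2\gamma},\qquad S(x)=\delta\jb x^{-\gamma}a(x)^{1/2},\qquad \rho(x)=10K\delta\jb x^{\kappa-\gamma}.
\]
For a given state $x$, let
\[
B=\frac{S(x)}{\rho(x)},\qquad \beta=\frac{h(x)}\mu S(x)^{-1}b(x),\qquad e(u)=\frac{\rho(x)}{\rho(x+S(x)u)} .
\]
For a positive definite matrix $M$ and $\zeta\ne0$, define the elementary functions
\begin{align}
T_M(\eta,z)&=\det M\,\big(\tfrac12\Delta_u+\beta\cdot\nabla_u\big)\Big[e(u)^d\,\Theta\big(e(u)(\eta-Bu),M(z-u)\big)\Big]_{u=0},\label{TM}\\
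T^0(\eta,z)&=\tfrac12\Delta_u\big[\Theta(\eta-Bu,z-u)\big]_{u=0},\notag\\
k_M(\eta,z)&=T_M(\eta,z)+\one_{\{|z|\le9/10\}}\big(\widetilde H-T^0\big)(\eta,z).\notag
\end{align}
They involve the coefficients only through the values $b(x)$ and $\sigma(x)$.

\medskip\noindent
\textbf{Two-stage method (TSM).} Given $Y_n=x$:
\begin{enumerate}
\item Evaluate $b(x)$ and $\sigma(x)$. Draw $\eta$ from the density $\int k_I(\cdot,z)\dd z$, and set $w=x+\rho(x)\eta$.
\item Evaluate $\sigma(w)$, and set $M(\eta)=(S(x)S(w)^{-2}S(x))^{1/2}$. Draw $z$ from the density proportional to $k_{M(\eta)}(\eta,\cdot)$.
\end{enumerate}
With $t_0=0$ and an independent standard exponential variable $E_n$, put
\begin{align}\label{TSM}
Y_{n+1}=x+S(x)z,\qquad t_{n+1}=t_n+h(x)E_n .
\end{align}

Let $Q$ be the transition kernel of $(Y_n)$, and let $Y(t)=Y_n$ for $t_n\le t<t_{n+1}$. This is a Markov jump process with generator $L_\tau f=(Qf-f)/h$. We write $Y^x$ when $Y_0=x$, and $n_t$ for the number of steps completed by time $t$.

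\begin{thm}\label{thm-main}
Let Assumptions \ref{A1} and \ref{A2} hold. There exists $c_0=c_0(\alpha,\gamma,p)>0$ such that, for
\[
0<\tau\le\tau_{\max}:=c_0\,d^{-1}(d^4K^6)^{-2/\alpha},
\]
the TSM \eqref{TSM} is well defined and non-explosive, and the following hold.
\begin{enumerate}
\item \emph{(Consistency.)} As $\tau\to0$, $\sup|L_\tau f-Lf|=O(\tau^{\alpha/2})$ for $f\in C_c^3(\rr^d)$. This improves to $O(\tau)$ if $\sigma\in C^2$ and $f\in C_c^4(\rr^d)$.
\item \emph{(No bias.)} The unique invariant probability measure of $Y(\cdot)$ is $\pi$.
\item \emph{(Error and cost.)} There exist $C_*,\lambda>0$, depending only on $d,K,\alpha,\gamma,\kappa,p$, such that for all $x\in\rr^d$ and $t\ge0$,
\begin{gather}
\WW_1(\LL(Y^x(t)),\pi)\le\sup_{|\phi|\le\jb\cdot^p}\big|\ee\phi(Y^x(t))-\pi(\phi)\big|\le C_*\jb x^pe^{-\lambda t},\label{W1}\\
\ee\, n_t\le C_*\tau^{-1}(\jb x^p+t).\label{cost}
\end{gather}
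\end{enumerate}
\end{thm}

The clocks $E_n$ are not needed for time averages.

\begin{cor}\label{cor}
In the setting of Theorem \ref{thm-main}, for every initial state and every $\phi\in L^1(\pi)$,
\[
\lim_{n\to\infty}\frac{\sum_{i<n}h(Y_i)\phi(Y_i)}{\sum_{i<n}h(Y_i)}=\pi(\phi)\quad\text{a.s.}
\]
\end{cor}

\begin{rk}
For additive noise, a step costs one evaluation of $b$. By \eqref{env} below, $\eta$ and $z$ can be drawn by rejection with $O(d)$ proposals on average, none of which evaluates a coefficient. We have not optimized $\tau_{\max}$. Only the invariant measure is exact: the law of $Y(t)$ at a finite time is an approximation of that of $X_t$.
\end{rk}

We next show that the second stage cannot be omitted. A \emph{one-stage method} is given by an operator
\begin{align}\label{one}
\mathcal Af(x)=\int(f(y)-f(x))\,q\big(x,b(\PPP(x)),\sigma(\PPP(x));\mathrm dy\big).
\end{align}
Here $\PPP$ is a fixed map with $\PPP(x)=x$ on $\bb_2$ and $\PPP(x)\notin\bb_2$ otherwise. The kernel $q$ has no mass at $y=x$, and its total mass is locally bounded. We require that, for each $f\in C_c(\rr^d)$,
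\[
g_f(x,\beta,A):=\int(f(y)-f(x))\,q(x,\beta,A^{1/2};\mathrm dy)
\]
is continuous in $x\in\bb_2$, $\beta\in\rr^d$ and positive definite $A$. A chain with kernel $P$ and constant or adaptive step $h$ corresponds to $\mathcal A=(P-I)/h$. This covers the tamed and (for small $\tau$) projected schemes of \cite{LWWZ}, and it allows arbitrary non-Gaussian increments. The method is \emph{exact} for $(b,\sigma)$ if $\int\mathcal Af\dd\pi=0$ for all $f\in C_c(\rr^d)$.

Fix a smooth function $U_0$ that vanishes on $\bb_2$ and equals $\jb x^{\gamma+1}$ for large $|x|$. Let $b_0=-\nabla U_0$.

\begin{thm}\label{thm-one}
Let $m=d\ge2$ and $\varepsilon_0\in(0,1/2)$. Suppose that a one-stage method is exact for all smooth $(b,\sigma)$ such that $b-b_0$ and $\sigma-I$ have compact support in $\bb_2$ and
\[
\sup|b-b_0|+\|\sigma-I\|_{C^1}<\varepsilon_0 .
\]
Then, when applied to $(b_0,I)$, the method never moves from any initial state in $\bb_1$.
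\end{thm}

All these equations satisfy Assumptions \ref{A1} and \ref{A2} with common constants, so a single TSM is exact and ergodic for all of them.

Finally, consider all randomized algorithms that evaluate $(b,\sigma)$ at no more than $N$ adaptively chosen points and return a point $Z$. Let $\mathrm{err}_N$ be the infimum, over these algorithms, of the supremum of $\WW_1(\LL(Z),\pi)$ over all coefficients satisfying Assumptions \ref{A1} and \ref{A2}.

\begin{thm}\label{thm-opt}
Let $m=d$, $\kappa=0$, and let $K$ be sufficiently large in terms of $d,\gamma,p$. There exist $c,C>0$ such that
\[
e^{-CN}\le\mathrm{err}_N\le Ce^{-cN},\quad N\ge1 .
\]
The upper bound is attained by the TSM.
\end{thm}

\section{Estimates of the TSM and Its Generator}\label{sec3}

Assumptions \ref{A1} and \ref{A2} are in force, and $\tau\le\tau_{\max}$. In this section, $c$ and $C$ depend only on $\alpha,\gamma,p$. Put $\varepsilon=K^3\delta^\alpha$. Then
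\begin{align}\label{small}
d^4K^3\varepsilon\le Cc_0^{\alpha/2},
\end{align}
and we take $c_0$ as small as the proofs require. In particular $\delta\le1$, so that
\begin{align}\label{basic}
\|S(x)\|\le\varepsilon,\qquad|\beta|\le\varepsilon,\qquad\rho(x)\le10\varepsilon\jb x^{\kappa-\gamma},\qquad|\nabla e(0)|+|\Delta e(0)|\le C\varepsilon .
\end{align}

\subsection{Positivity}

\begin{lm}\label{lm-pos}
Fix $x\in\rr^d$, and let $M=I$ or $M=M(\eta)$. Then
\begin{gather}
|T_M-T^0|\le Cd^3\varepsilon\,\omega^{-1}r^{\alpha-2d}\,\one_{\{r\le1+C\varepsilon\}},\label{diff}\\
\tfrac12\widetilde H\,\one_{\{|z|\le9/10\}}\le k_M\le Cd\,\omega^{-1}r^{\alpha-2d}\,\one_{\{r\le2\}}.\label{env}
\end{gather}
Moreover, $\int k_M(\eta,z)\dd z=\int k_I(\eta,z)\dd z$ for $\eta\ne0$.
\end{lm}

\begin{proof}
For $\eta\neq0$ we may integrate \eqref{TM} in $z$ before differentiating in $u$. The substitution $z'=M(z-u)$ then removes $M$. This proves the last assertion.

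If $|\eta|\ge1$, then $T_M=T^0=0$. In estimating $T_M$ we therefore assume $|\eta|<1$. We have
\[
M(\eta)^{-2}=(\jb x/\jb w)^{2\gamma}\,\Sigma\Sigma^T,\qquad\Sigma=a(x)^{-1/2}\sigma(w).
\]
The matrix $a(x)^{-1/2}\sigma(x)$ has orthonormal rows. By Assumption \ref{A1}, it differs from $\Sigma$ by at most $K^2(10K\delta|\eta|)^\alpha\le10\varepsilon|\eta|^\alpha$. Also $|\jb w/\jb x-1|\le10\varepsilon|\eta|$. Hence, for both choices of $M$,
\begin{align}\label{M}
|M-I|\le C\varepsilon|\eta|^\alpha,\qquad|\det M-1|\le Cd\varepsilon|\eta|^\alpha .
\end{align}

\emph{Step 1: derivatives of $\Theta$.} Let $G(r)=\omega^{-1}(2dF-rF')r^{-2d}$, so that $0\le G\le4d\,\omega^{-1}r^{-2d}\one_{\{r<1\}}$. Direct differentiation gives
\[
\nabla\Theta=-\frac{2F}{\omega\, r^{2d}}\,\zeta,\qquad D^2\Theta=2G\,\frac{\zeta\zeta^T}{r^2}-\frac{2F}{\omega\, r^{2d}}\,I .
\]
Thus $D^2\Theta$ is locally Lipschitz away from the origin, and
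\begin{align}\label{Theta}
\Theta\le rG,\qquad|\nabla\Theta|\le rG,\qquad|D^2\Theta|\le2G,\qquad|D^3\Theta|\le Cd^2\omega^{-1}r^{-2d-1}\ \text{ a.e.}
\end{align}
Let $J$ be the $2d\times d$ matrix with blocks $B$ and $I$, and let $J_i$ be its columns. Since $\|B\|\le1/10$,
\[
T^0=\frac12\sum_{i=1}^dD^2\Theta(J_i,J_i)=G\,\frac{|B\eta+z|^2}{r^2}-\frac{(d+\|B\|^2)F}{\omega\, r^{2d}},
\]
where the subtracted term lies between $0$ and $0.505\,G$. If $|z|\ge0.85\,r$, then $|B\eta+z|\ge0.75\,r$. It follows that
\begin{align}\label{cone}
|T^0|\le2G\ \text{ everywhere},\qquad T^0\ge G/20\ \text{ on }\{|z|\ge0.85\,r\}.
\end{align}

\emph{Step 2: proof of \eqref{diff}.} Let $\zeta(u)=(e(u)(\eta-Bu),M(z-u))$, $\zeta'=\zeta(0)=(\eta,Mz)$, and $g(u)=e(u)^d$. By the chain rule,
\begin{align}\label{chain}
\begin{split}
\frac{T_M}{\det M}={}&\frac12\sum_{i=1}^dD^2\Theta(\zeta')(\partial_i\zeta,\partial_i\zeta)+\nabla\Theta(\zeta')\cdot\big(\tfrac12\Delta\zeta+D\zeta\,(\beta+\nabla g)\big)\\
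&+\Theta(\zeta')\big(\tfrac12\Delta g+\beta\cdot\nabla g\big),
\end{split}
\end{align}
with all $u$-derivatives taken at $0$. By \eqref{basic} and \eqref{M},
\[
|D\zeta+J|\le C\varepsilon|\eta|^\alpha,\qquad|\Delta\zeta|\le C\varepsilon,\qquad|\nabla g|+|\Delta g|\le Cd\varepsilon .
\]
Together with \eqref{Theta}, this gives
\begin{align}\label{rel}
\Big|\frac{T_M(\zeta)}{\det M}-T^0(\zeta')\Big|\le Cd\varepsilon\,|\zeta'|^\alpha G(|\zeta'|).
\end{align}
Next, $|\zeta'-\zeta|\le C\varepsilon r\min\{1,r^\alpha\}$. Since $d\varepsilon$ is small, $|\cdot|^{-2d-1}$ varies by at most a factor $2$ on the segment from $\zeta$ to $\zeta'$. The bound on $D^3\Theta$ therefore gives
\[
|T^0(\zeta')-T^0(\zeta)|\le Cd^3\varepsilon\,\omega^{-1}r^{\alpha-2d}.
\]
All these terms vanish if $r>1+C\varepsilon$. Combining the last estimate with \eqref{M}, \eqref{cone} and \eqref{rel} proves \eqref{diff}.

\emph{Step 3: the region $|z|>9/10$.} Here $k_M=T_M$, which vanishes if $|\zeta'|\ge1$. Otherwise $|Mz|\ge0.85\ge0.85\,|\zeta'|$, and \eqref{cone} and \eqref{rel} give
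\[
T_M\ge\det M\,(1/20-Cd\varepsilon)\,G(|\zeta'|)\ge0 .
\]
The upper bound in \eqref{env} follows from \eqref{diff} and \eqref{cone}, since $r>9/10$.

\emph{Step 4: the region $|z|\le9/10$.} If $r\le0.95$, then $\widetilde H\ge H/2\ge c\,\omega^{-1}r^{\alpha-2d}$. If $0.95<r\le1+C\varepsilon$, then $|\eta|^2\ge0.09$, and so
\[
|(\nu\eta,z)|^2\le r^2-\frac{0.09}{2d}\le1-\frac cd .
\]
Since $\nu^d\ge1/2$, the second term of $\widetilde H$ is then at least $cd^{-1}\omega^{-1}r^{\alpha-2d}$. In both cases, \eqref{diff} and \eqref{small} give $|T_M-T^0|\le\widetilde H/2$. Hence $\widetilde H/2\le k_M\le3\widetilde H/2$ on the whole region. Finally, $\nu^{-2d}\le4$ gives $\widetilde H\le C\omega^{-1}r^{\alpha-2d}\one_{\{r\le2\}}$.
\end{proof}

Define
\[
\bar k(z)=\int k_{M(\eta)}(\eta,z)\dd\eta,\qquad\bar H(z)=\int H(\eta,z)\dd\eta,\qquad Qf(x)=\int f(x+S(x)z)\,\bar k(z)\dd z .
\]
For $z\ne0$, we have $\int T^0\dd\eta=\frac12\Delta_z\int\Theta\dd\eta=\bar H=\int\widetilde H\dd\eta$. Therefore
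\begin{align}\label{kbar}
\bar k=\bar H+\int(T_{M(\eta)}-T^0)\dd\eta,\qquad\int|\bar k-\bar H|\dd z\le Cd^3\varepsilon .
\end{align}
The next lemma shows that $Q1=1$. By Lemma \ref{lm-pos}, the TSM is then well defined, and $Q$ is its transition kernel.

\subsection{Factorization of the Generator}

We first cut off the pole of $\Theta$. Let $\chi$ be smooth and nondecreasing, with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$. Define $\Theta_j$ as $\Theta$, with $F(s)$ replaced by $F(s)\chi(js)$. Then $\Theta_j\in C_c^2(\rr^{2d})$ and $\mu_j:=\int\Theta_j\to\mu$. For continuous $f$, set
\begin{align}\label{Psi}
\Psi_jf(x)&=\iint\Theta_j\Big(\frac{w-x}{\rho(x)},S(w)^{-1}(y-x)\Big)\frac{f(y)\dd w\dd y}{\rho(x)^d\det S(w)}\\
&=\iint\Theta_j(\eta,z)\,f\big(x+S(x+\rho(x)\eta)z\big)\dd\eta\dd z.\label{Psi2}
\end{align}
In \eqref{Psi}, the variable $x$ does not enter through $\sigma$. Hence $\Psi_jf\in C^2(\rr^d)$.

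\begin{lm}\label{lm-fac}
For every continuous $f$, we have $\mu^{-1}L\Psi_jf\to(Qf-f)/h$ pointwise and locally boundedly. Consequently,
\begin{align}\label{three}
Q1=1,\qquad\int(y-x)\,Q(x,\mathrm dy)=h(x)b(x),\qquad\int L_\tau f\dd\pi=0\quad\forall~f\in C_c(\rr^d).
\end{align}
\end{lm}

\begin{proof}
Fix $x$, and write $S=S(x)$. For $v\in C^2(\rr^d)$,
\[
\mu^{-1}h(x)Lv(x)=\big(\tfrac12\Delta_u+\beta\cdot\nabla_u\big)v(x+Su)\big|_{u=0}.
\]
Evaluate \eqref{Psi} at $x+Su$, and substitute $w=x+\rho(x)\eta$ and $y=x+Sz$. We have
\[
|S(w)^{-1}S(z-u)|=|M(\eta)(z-u)|,\qquad\det S/\det S(w)=\det M(\eta).
\]
Since $\Theta_j$ is radial, we obtain
\[
\mu^{-1}h(x)L\Psi_jf(x)=\iint T_{M(\eta),j}(\eta,z)\,f(x+Sz)\dd\eta\dd z,
\]
where the index $j$ means that $\Theta$ is replaced by $\Theta_j$. We split $T_{M(\eta),j}$ into $T^0_j$ and $T_{M(\eta),j}-T_j^0$.

The $\eta$-integral of $T_j^0$ equals that of
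\[
\tfrac12\Delta\Theta_j=\chi(jr)H-\omega^{-1}j\chi'(jr)F(r)r^{1-2d}.
\]
The subtracted function is nonnegative and supported in $\{r\le2/j\}$. Its integral is at most $1$ and tends to $1$. Thus the contribution of $T^0_j$ tends to $\int\bar H(z)f(x+Sz)\dd z-f(x)$.

Uniformly in $j$, we have $0\le\Theta_j\le\Theta$ and $|D^i\Theta_j|\le C_dr^{2-2d-i}$ for $i=1,2,3$. So \eqref{chain} and the segment argument of Step 2 give
\[
|T_{M(\eta),j}-T_j^0|\le C_d\,r^{\alpha-2d}\one_{\{r\le2\}} .
\]
This bound is integrable on $\rr^{2d}$, and the difference equals $T_{M(\eta)}-T^0$ when $r>3/j$. Dominated convergence and \eqref{kbar} give the stated limit. The same estimates give $|h(x)L\Psi_jf(x)|\le C_d\sup_{|y-x|\le1}|f(y)|$.

By \eqref{Psi2}, and since $\Theta_j$ is even in $z$, we have $\Psi_jf=\mu_jf$ for affine $f$. This proves the first two identities in \eqref{three}. If $f\in C_c(\rr^d)$, the functions $\Psi_jf\in C^2(\rr^d)$ have a common compact support. The third identity then follows from \eqref{inv} by dominated convergence.
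\end{proof}

\subsection{Moment Estimates}

\begin{lm}\label{lm-mom}
For $2\le p'\le p$,
\begin{align}\label{lyap}
L_\tau\jb x^{p'}\le p'\jb x^{p'-2}\big(K-(2K)^{-1}\jb x^{\gamma+1}\big).
\end{align}
Assertion (1) of Theorem \ref{thm-main} holds. Its first estimate holds for all $f\in C_c^2(\rr^d)$ with Lipschitz Hessian, with a constant that depends on $f$ only through its support and its $C^{2,1}$ norm.
\end{lm}

\begin{proof}
By symmetry, $\int zz^T\bar H\dd z=\frac1{2d}\int_0^1r^2(-F'(r))\dd r\;I=\mu I$. Let
\[
a_\tau(x)=h(x)^{-1}\int(y-x)(y-x)^TQ(x,\mathrm dy).
\]
By \eqref{kbar} and $\mu^{-1}\le Cd$,
\begin{align}\label{cov}
(1-Cd^4\varepsilon)\,a\le a_\tau\le(1+Cd^4\varepsilon)\,a .
\end{align}
Jumps have length at most $2|S(x)|\le2\varepsilon$, and $|D^2\jb x^{p'}|\le p'(p'-1)\jb x^{p'-2}$. Taylor's formula and \eqref{three} give
\[
L_\tau\jb x^{p'}\le p'\jb x^{p'-2}\Big(x\cdot b(x)+\frac{p'-1}2(1+Cd^4\varepsilon)\|\sigma(x)\|^2\Big).
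\]
Since $\|\sigma(x)\|^2\le K^2\jb x^{\gamma+1}$, Assumption \ref{A2} and \eqref{small} imply \eqref{lyap}.

For $f$ with Lipschitz Hessian, Taylor's formula bounds $|L_\tau f-Lf|$ by
\[
|(a_\tau-a):D^2f|+\varepsilon\operatorname{Lip}(D^2f)\operatorname{tr}a_\tau .
\]
Moreover, $L_\tau f$ and $Lf$ vanish at distance greater than $1$ from the support of $f$. By \eqref{cov}, the order is $\varepsilon=O(\tau^{\alpha/2})$.

Now let $\sigma\in C^2$ and $f\in C_c^4(\rr^d)$, and write $v=S(x+\rho(x)\eta)z$. By \eqref{Psi2} and evenness in $z$,
\[
\Psi_jf(x)-\mu_jf(x)=\iint\Theta_j\int_0^1(1-s)D^2f(x+sv)(v,v)\dd s\dd\eta\dd z .
\]
This is $O(\delta^2)=O(\tau)$ in $C^2$, uniformly in $j$. Lemma \ref{lm-fac} completes the proof.
\end{proof}

\section{Ergodicity and Proof of Theorem \ref{thm-main}}\label{sec4}

From now on, $c$ and $C$ may also depend on $d,K,\kappa$, but not on $\tau$. Let $V(x)=\jb x^p$, and let $P_t^\tau$ be the semigroup of $Y(\cdot)$. By \eqref{lyap},
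\[
L_\tau V\le C-c\jb x^{p+\gamma-1},\qquad p+\gamma-1\ge\max\{p,2\gamma\}.
\]
The jump rate $1/h$ is locally bounded. Dynkin's formula, stopped on leaving large balls, shows that $Y(\cdot)$ does not explode and that
\begin{align}\label{mom}
P_t^\tau V\le e^{-ct}V+C,\qquad\ee\int_0^t\jb{Y^x(s)}^{p+\gamma-1}\dd s\le C(V(x)+t).
\end{align}
Since $\ee\,n_t=\ee\int_0^th(Y(s))^{-1}\dd s$, this proves \eqref{cost}.

\begin{lm}\label{lm-inv}
Every probability measure $\pi$ satisfying \eqref{inv} is invariant for $P^\tau_t$, and $\int\jb x^{p+\gamma-1}\dd\pi\le C$. The finite measure $h^{-1}\pi$ is invariant for $Q$.
\end{lm}

\begin{proof}
The third identity in \eqref{three} says that $(h^{-1}\pi)Q=h^{-1}\pi$. Let $Y_0$ have law $\pi$, and put $\pi_t^n=\pp(Y(t)\in\cdot\,,\ n_t<n)$, so that $\pi_t^0=0$. Decomposing at the last jump gives
\[
\pi_t^{n+1}(\mathrm dy)=e^{-t/h(y)}\pi(\mathrm dy)+\int_0^te^{-(t-s)/h(y)}\big((h^{-1}\pi_s^n)Q\big)(\mathrm dy)\dd s .
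\]
By induction, $\pi_t^n\le\pi$ for all $n$. Hence $\pi P_t^\tau\le\pi$, and equality holds because both are probability measures.

For the moment bound, replace $\jb\cdot^{p+\gamma-1}$ in \eqref{mom} by its minimum with a constant, and divide by $t$. Integrate against $\pi$ and let $t\to\infty$, using the reverse Fatou lemma. Then remove the truncation.
\end{proof}

To obtain a rate that is uniform in $\tau$, we couple two copies of $Y(\cdot)$. Let $q_x(\mathrm dv)=h(x)^{-1}Q(x,x+\mathrm dv)$ be the jump intensity. By \eqref{env}, for $|x|\le R$,
\begin{align}\label{q}
\begin{gathered}
q_x(\mathrm dv)\ge c_R\,\tau^{-1-d/2}\one_{\{|v|\le2c_R\sqrt\tau\}}\dd v,\\
q_x(\rr^d)\le C_R/\tau,\qquad q_x(|v|>C\sqrt\tau)=0 .
\end{gathered}
\end{align}
The next lemma combines the refined basic coupling of \cite{LW19} with a test function of Ishii--Lions type \cite{IL90}.

\begin{lm}\label{lm-couple}
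There exist $r_1\in(0,1)$ and $\tau_1>0$ such that
\[
d_{\rm TV}\big(P_1^\tau(x,\cdot),P_1^\tau(y,\cdot)\big)\le\tfrac12,\qquad x,y\in\bb_{r_1},\quad\tau\le\tau_1 .
\]
\end{lm}

\begin{proof}
After increments are divided by $\delta$, the measure $\tau q_x$ is $\jb x^{2\gamma}$ times the law of $\jb x^{-\gamma}a(x)^{1/2}z$, where $z$ has density $\bar k$. Invertible linear changes of variables act continuously on $L^1$. So \eqref{kbar} and Assumption \ref{A1} show that, for any $\vartheta>0$,
\[
|q_x-q_y|(\rr^d)\le\vartheta/\tau,\qquad x,y\in\bb_{r_0},
\]
provided that $r_0\le1$ and $\tau$ are small enough.

Let $s=c_1\sqrt\tau$, with $c_1$ from \eqref{q} for $R=1$. For distinct $x,y\in\bb_{r_0}$, put $\xi=x-y$ and $\xi_s=\min\{1,s/|\xi|\}\,\xi$. Let $v$ be uniform on $\bb_s$. The pair jumps as follows.
\begin{itemize}
\item It jumps by $(v,v+\xi_s)$ and by $(v+\xi_s,v)$, each at rate $c/\tau$. Both marginals receive the same intensity, which for small $c$ is at most $q_x\wedge q_y$ by \eqref{q}.
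\item The rest of $q_x\wedge q_y$ moves both components by the same vector.
\item The intensities $(q_x-q_y)_+$ and $(q_y-q_x)_+$ move only the first and only the second component, respectively.
\end{itemize}
Once the components meet, they move together.

Let $g(0)=0$, let $g(\xi)=|\xi|^{1/2}+s^{1/2}$ for $\xi\ne0$, and let $\bar\xi=\max\{|\xi|,s\}$. We apply the generator of the pair to $g(x-y)$. The first type of jump contributes
\[
\frac c\tau\big(g(\xi+\xi_s)+g(\xi-\xi_s)-2g(\xi)\big)\le-c\,\bar\xi^{-3/2}.
\]
Indeed, the bracket is at most $-s^{1/2}$ if $|\xi|\le s$, and at most $-s^2(2|\xi|)^{-3/2}/4$ otherwise. The second type contributes nothing.

Jumps of the third type have total rate at most $\vartheta/\tau$. By \eqref{three}, they give $\xi$ the drift $b(x)-b(y)$. If $|\xi|$ exceeds twice the bound $C\sqrt\tau$ on the jump length, Taylor's formula bounds their contribution by $C|\xi|^{-1/2}+C\vartheta|\xi|^{-3/2}$. Otherwise $g\le C\tau^{1/4}$ after the jump, and their contribution is at most $C\vartheta\tau^{-3/4}$. In both cases it is at most $C(\bar\xi+\vartheta)\bar\xi^{-3/2}$.

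These constants do not depend on $\vartheta$ or $r_0$, and $L_\tau|x|^2\le C$ on $\bb_1$. Choose $\vartheta$, then $r_0$, then $\tau_1$ small. For the coupled pair $(Y,Y')$, the process
\[
Z_t=g(Y(t)-Y'(t))+|Y(t)|^2+|Y'(t)|^2+t
\]
is then a supermartingale until the components meet, one of them leaves $\bb_{r_0}$, or $t=1$. If they have not met at that time, then $Z\ge r_0^2$. On the other hand, $Z_0\le(2r_1)^{1/2}+s^{1/2}+2r_1^2\le r_0^2/2$ when $r_1$ and $\tau_1$ are small. Optional stopping finishes the proof.
\end{proof}

\begin{lm}\label{lm-small}
For every $R>0$ there exists $\iota>0$ such that
\[
d_{\rm TV}\big(P_2^\tau(x,\cdot),P_2^\tau(y,\cdot)\big)\le1-\iota,\qquad x,y\in\bb_R,\quad\tau\le\tau_{\max}.
\]
\end{lm}

\begin{proof}
For $x\in\bb_R$ and $t\in[0,1]$, let $\psi(t,y)=(r_1^2-|y-(1-t)x|^2)_+$ and $v=e^{\Lambda t}\psi^3$. By ellipticity,
\[
(\partial_t+L)v\ge e^{\Lambda t}\psi\,\big(\Lambda\psi^2-C_R\psi+12K^{-2}r_1^2\big)\ge0
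\]
if $\Lambda=\Lambda(R)$ is large. By Lemma \ref{lm-mom} and Dynkin's formula,
\[
\ee\,v(1,Y^x(1))\ge r_1^6-C_R\tau^{\alpha/2}\ge r_1^6/2
\]
for $\tau\le\tau_2$, where $\tau_2=\tau_2(R)\in(0,\tau_1]$. Hence $P_1^\tau(x,\bb_{r_1})\ge e^{-\Lambda}/2$. Run two copies independently up to time $1$ and then apply Lemma \ref{lm-couple}. This gives the claim for $\tau\le\tau_2$, with $\iota=e^{-2\Lambda}/8$.

For $\tau_2\le\tau\le\tau_{\max}$, the bounds \eqref{q} on $\bb_{R+1}$ are uniform in $\tau$. A bounded number of jumps along the segment from $x$ to $0$ shows that $P_2^\tau(x,\cdot)$ dominates a fixed multiple of Lebesgue measure on a fixed ball about the origin.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}]
It remains to prove \eqref{W1}, which also gives uniqueness. We follow the proof of Harris' theorem in \cite{HM11}. By \eqref{mom}, $P_2^\tau V\le\theta V+C_2$ for some $\theta<1$. Choose $R$ such that $(1-\theta)V\ge4C_2$ outside $\bb_R$. Take $\iota$ from Lemma \ref{lm-small}, put $\iota'=\iota/(2C_2)$, and define
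\[
\mathsf d(x,y)=\one_{\{x\ne y\}}\big(2+\iota'(V(x)+V(y))\big).
\]
For $x\ne y$, couple $P_2^\tau(x,\cdot)$ and $P_2^\tau(y,\cdot)$ maximally. The expectation of $\mathsf d$ is then at most
\[
\begin{cases}
2-\iota+\iota'\theta\,(V(x)+V(y)),&x,y\in\bb_R,\\[2pt]
2+\iota'\,\frac{1+\theta}2\,(V(x)+V(y)),&\text{otherwise}.
\end{cases}
\]
Since $V\ge1$, both expressions are at most $\theta'\mathsf d(x,y)$, with $\theta'<1$ independent of $\tau$.

If $|\phi|\le V$, then $|\phi(x)-\phi(y)|\le\mathsf d(x,y)/\iota'$. Iterating, and integrating in $y$ against $\pi$ with Lemma \ref{lm-inv}, we get
\[
|P_{2n}^\tau\phi(x)-\pi(\phi)|\le C(\theta')^nV(x).
\]
Intermediate times are covered by $P_t^\tau V\le CV$. Finally, every $1$-Lipschitz $\phi$ with $\phi(0)=0$ satisfies $|\phi|\le V$, so Kantorovich duality gives the first inequality in \eqref{W1}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
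If $f$ is bounded and $Qf=f$, then $f=P_t^\tau f\to\pi(f)$, so $f$ is constant. Hence the normalization of $h^{-1}\pi$ is ergodic for $Q$. Birkhoff's theorem, applied to $h\phi$ and to $h$, gives the limit for $\pi$-almost every initial state. The probability that this limit holds is a bounded solution of $Qf=f$ as a function of the initial state. It therefore equals $1$ everywhere.
\end{proof}

\section{Optimality and Proofs of Theorems \ref{thm-one} and \ref{thm-opt}}\label{sec5}

\begin{proof}[Proof of Theorem \ref{thm-one}]
Let $\varrho_0=e^{-2U_0}$, which equals $1$ on $\bb_2$. Consider smooth triples $(\varrho,a,J)$ such that $\varrho-\varrho_0$, $a-I$ and the vector field $J$ have compact support in $\bb_2$, and $\dv J=0$. Put
\[
\sigma=a^{1/2},\qquad b=\big(\tfrac12\dv(a\varrho)+J\big)/\varrho .
\]
Then $\varrho\dd x$ satisfies \eqref{inv}, so it is a multiple of $\pi$. Call the triple \emph{small} if $\varrho-\varrho_0$ and $a-I$ are small in $C^1$ and $J$ is small in the supremum norm. The method is exact for small triples. Fix $f\in C_c(\rr^d)$, and write $g=g_f$. Outside $\bb_2$, neither $\varrho$ nor \eqref{one} depends on the triple. Therefore
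\begin{align}\label{null}
\int_{\bb_2}\varrho(x)\,g(x,b(x),a(x))\dd x\quad\text{has the same value for all small triples.}
\end{align}
The neighbourhoods of $(0,I)$ below do not depend on $f$.

\emph{Step 1: $g$ is affine in $\beta$.} Each $(\beta,A)$ near $(0,I)$ is the constant value of $(b,a)$ on $\bb_1$ for a small triple with $\varrho=\varrho_0$. Indeed, with a cutoff $\chi_0\in C_c^\infty(\bb_2)$ equal to $1$ on $\bb_1$, take
\[
a=I+\chi_0(A-I),\qquad J_i=\frac1{d-1}\sum_j\partial_j\big(\chi_0(\beta_ix_j-\beta_jx_i)\big).
\]
Let $v,v'$ be orthonormal, and let $\varphi\in C_c^\infty(\bb_1)$ take values in $[0,1]$. Let $\Omega$ be smooth and $1$-periodic, with $\sup|\Omega'|$ small. Add to $J$ the divergence-free field
\[
\big(v\,(v'\cdot\nabla)-v'(v\cdot\nabla)\big)\big[n^{-1}\varphi(x)\Omega(nv'\cdot x)\big]=\varphi(x)\Omega'(nv'\cdot x)\,v+O(1/n).
\]
Use \eqref{null}, let $n\to\infty$, and then let $\varphi$ tend to the indicator of an arbitrary ball in $\bb_1$. By continuity of $g$,
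\[
\int_0^1g(x,\beta+\Omega'(s)v,A)\dd s=g(x,\beta,A),\qquad x\in\bb_1 .
\]
The function $\Omega'$ can approximate any small two-valued function of mean zero. Hence $g(x,\cdot,A)$ is affine along every segment near $0$. Thus $g=g_0(x,A)+\beta\cdot g_1(x,A)$ near $(0,I)$, with $g_0$ and $g_1$ continuous.

\emph{Step 2: $g_1$ is a gradient and does not depend on $A$.} Fix a symmetric matrix $E$ with $|E|=1$, and let $\Gamma(x,t)=g_1(x,I+tE)$. For small $(t,\xi)\in\rr\times\rr^d$, take $\varrho=\varrho_0$ and $a=I+\chi_0(x)(t+\xi\cdot x)E$. Vary $J$ among divergence-free fields supported in $\bb_1$. By \eqref{null}, the field $x\mapsto\Gamma(x,t+\xi\cdot x)$ is curl-free in $\bb_1$ in the sense of distributions.

This property survives mollification of $\Gamma$ in $(x,t)$, on a slightly smaller domain. For smooth $\Gamma$ it says that
\[
\operatorname{curl}_x\Gamma+\xi\wedge\partial_t\Gamma=0\quad\text{for all small }\xi .
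\]
Since $d\ge2$, this forces $\partial_t\Gamma=0$. Hence $g_1=\nabla u_f$ for a function $u_f\in C^1(\bb_1)$ that does not depend on $A$.

\emph{Step 3: $u_f$ has bounded second derivatives.} Take $J=0$, $a=A$ on $\bb_1$, and $\varrho=\varrho_0+\varphi$ with small $\varphi\in C_c^\infty(\bb_1)$. Comparing with $\varphi=0$ in \eqref{null} gives
\[
\int\big(\varphi\,g_0(x,A)+\tfrac12A\nabla\varphi\cdot\nabla u_f\big)\dd x=0 .
\]
So $\frac12A:D^2u_f=g_0(\cdot,A)$ for all $A$ near $I$. These matrices span the symmetric matrices, and $|g_0|\le C\sup|f|$. Writing $q^0_x=q(x,0,I;\cdot)$, we obtain on $\bb_1$
\begin{align}\label{C11}
|D^2u_f|\le C\sup|f|,\qquad\tfrac12\Delta u_f(x)=\int(f(y)-f(x))\,q_x^0(\mathrm dy),
\end{align}
with $C$ independent of $f$.

\emph{Step 4: rescaling.} Let $\Lambda(x)=q_x^0(\rr^d)$ and $\Lambda_j(x)=q_x^0(x+\bb_{1/j})$, so that $\Lambda_j\downarrow0$ pointwise. Let $x_0\in\bb_1$ be a Lebesgue point of $\Lambda$ and of every $\Lambda_j$. Put
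\[
v_0(x)=\chi_0(4x)\,x_1x_2\ln\big|\ln|x|\big|,\qquad f=\Delta v_0 .
\]
Then $f\in C_c(\bb_1)$, while $\partial_1\partial_2v_0$ is unbounded near $0$. Apply \eqref{C11} to $f_s=f((\cdot-x_0)/s)$. Let $v_s(x)$ be $s^{-2}u_{f_s}(x_0+sx)$ minus its first-order Taylor polynomial at $x=0$. For small $s$, the functions $v_s$ are bounded in $C^{1,1}(\bb_1)$. If $2s<1/j$, then on $\bb_1$
\[
\big|\tfrac12\Delta v_s(x)+\Lambda(x_0+sx)f(x)\big|\le\Lambda_j(x_0+sx)\sup|f| .
\]
Let $s\to0$ along a subsequence, and then $j\to\infty$. We find $v\in C^{1,1}(\bb_1)$ with $\frac12\Delta v=-\Lambda(x_0)f$. The function $v+2\Lambda(x_0)v_0$ is harmonic, hence smooth. This is possible only if $\Lambda(x_0)=0$.

Thus $\Lambda=0$ almost everywhere in $\bb_1$. By continuity, $g_f(x,0,I)=0$ for all $x\in\bb_1$ and all $f\in C_c(\rr^d)$. Hence $q_x^0=0$ on $\bb_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-opt}]
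Let $U(x)=\jb x^{\gamma+1}$.

\emph{Upper bound.} Run $n=\lfloor N/2\rfloor$ steps of the TSM from $Y_0=0$, with $\tau=\tau_{\max}$. By \eqref{lyap} with $p'=\gamma+1$, we have $QU-U\le Ch-c$. Since $\kappa=0$, a jump from $x$ has length at most $C\jb x^{-\gamma}$, so $U(Y_i)$ has bounded increments. Apply Azuma's inequality to the martingale
\[
U(Y_n)-U(0)-\sum_{i<n}(QU-U)(Y_i)\ \ge\ cn-C\sum_{i<n}h(Y_i).
\]
It shows that $\sum_{i<n}h(Y_i)\ge2c'n$ for some $c'>0$, except with probability $e^{-cn}$. Given the chain, $t_n$ is a sum of independent exponential variables with means $h(Y_i)\le\tau$. A Chernoff bound then gives $\pp(t_n\le c'n)\le2e^{-cn}$.

Return $Z=Y(c'n)$ if $t_n>c'n$, and $Z=0$ otherwise. By \eqref{W1}, \eqref{mom} and the Cauchy--Schwarz inequality, $\WW_1(\LL(Z),\pi)\le Ce^{-cN}$.

\emph{Lower bound.} We use the polynomial method for decision trees \cite{NS94}. Let $\chi$ be the cutoff of Section \ref{sec3}, and let $n\ge1$ be chosen below. For $\mathbf s\in\{0,1\}^n$, put
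\[
U_{\mathbf s}=U+\sum_{i=1}^n\mathbf s_i\,\chi(U+1-i),\qquad b=-\nabla U_{\mathbf s},\qquad\sigma=\sqrt2\,I .
\]
The functions $\chi'(U+1-i)$ are nonnegative, and at each point at most one of them is nonzero. So Assumptions \ref{A1} and \ref{A2} hold with $K$ independent of $n$ and $\mathbf s$, and one evaluation reveals at most one bit of $\mathbf s$. The invariant measure is $\pi_{\mathbf s}\propto e^{-U_{\mathbf s}}\dd x$, and $U\le U_{\mathbf s}\le2U$.

Let $\phi=\min\{1,\operatorname{dist}(\cdot,\{U\le n+1\})\}$, which is $1$-Lipschitz, and let $I_n=\int\phi\,e^{-U}\dd x\ge e^{-Cn}$. Then
\[
cI_n\,e^{-\sum_i\mathbf s_i}\le\pi_{\mathbf s}(\phi)\le CI_n\,e^{-\sum_i\mathbf s_i}.
\]
Consider an algorithm with at most $N$ evaluations and worst-case error $\epsilon$. Let the bits be independent Bernoulli variables with parameter $t$. For fixed internal randomness the algorithm is a decision tree of depth at most $N$, so $P(t):=\ee\phi(Z)$ is a polynomial of degree at most $N$. For $t\in[1/2,1]$,
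\[
\ee\, e^{-\sum_i\mathbf s_i}=(1-t+t/e)^n\le0.7^n,\qquad\text{hence}\qquad0\le P(t)\le CI_n0.7^n+\epsilon .
\]
Also $P(0)\ge cI_n-\epsilon$. The extremal property of Chebyshev polynomials gives $|P(0)|\le6^N\max_{[1/2,1]}|P|$. Therefore
\[
cI_n\le C\,6^N0.7^nI_n+2\cdot6^N\epsilon .
\]
Taking $n$ to be a sufficiently large multiple of $N$ gives $\epsilon\ge c\,6^{-N}I_n\ge e^{-CN}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AVZ14}
A.~Abdulle, G.~Vilmart, and K.~C. Zygalakis.
High order numerical approximation of the invariant measure of ergodic SDEs.
{\em SIAM J. Numer. Anal.}, 52:1600--1622, 2014.

\bibitem{BR05}
A.~Beskos and G.~O. Roberts.
Exact simulation of diffusions.
{\em Ann. Appl. Probab.}, 15:2422--2444, 2005.

\bibitem{BJL26}
J.~Blanchet, J.~Jin, and H.~Liu.
Exact simulation of multivariate diffusions and bridges.
{\em arXiv:2610.11330}, 2026.

\bibitem{BZ20}
J.~Blanchet and F.~Zhang.
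Exact simulation for multivariate It\^o diffusions.
{\em Adv. in Appl. Probab.}, 52:1003--1034, 2020.

\bibitem{BV18}
N.~Bou-Rabee and E.~Vanden-Eijnden.
Continuous-time random walks for the numerical solution of stochastic differential equations.
{\em Mem. Amer. Math. Soc.}, 256(1228), 2018.

\bibitem{CCDR26}
F.~Chen, S.~Chewi, C.~Daskalakis, and A.~Rakhlin.
High-accuracy sampling for diffusion models and log-concave distributions.
{\em arXiv:2602.01338}, 2026.

\bibitem{ENS89}
S.~M. Ermakov, V.~V. Nekrutkin, and A.~S. Sipin.
{\em Random Processes for Classical Equations of Mathematical Physics}.
Kluwer, Dordrecht, 1989.

\bibitem{FG20}
W.~Fang and M.~B. Giles.
Adaptive Euler--Maruyama method for SDEs with nonglobally Lipschitz drift.
{\em Ann. Appl. Probab.}, 30:526--560, 2020.

\bibitem{HM11}
M.~Hairer and J.~C. Mattingly.
Yet another look at Harris' ergodic theorem for Markov chains.
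In {\em Seminar on Stochastic Analysis, Random Fields and Applications VI}, pages 109--117. Birkh\"auser, 2011.

\bibitem{HJK11}
M.~Hutzenthaler, A.~Jentzen, and P.~E. Kloeden.
Strong and weak divergence in finite time of Euler's method for stochastic differential equations with non-globally Lipschitz continuous coefficients.
{\em Proc. R. Soc. Lond. Ser. A}, 467:1563--1576, 2011.

\bibitem{ILNVZ}
Y.~Iguchi, S.~Livingstone, N.~N\"usken, G.~Vasdekis, and R.-Y. Zhang.
Skew-symmetric schemes for stochastic differential equations with non-Lipschitz drift: an unadjusted Barker algorithm.
{\em arXiv:2405.14373}.

\bibitem{IL90}
H.~Ishii and P.-L. Lions.
Viscosity solutions of fully nonlinear second-order elliptic partial differential equations.
{\em J. Differential Equations}, 83:26--78, 1990.

\bibitem{JL00}
K.~M. Jansons and G.~D. Lythe.
Efficient numerical solution of stochastic differential equations using exponential timestepping.
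{\em J. Stat. Phys.}, 100:1097--1109, 2000.

\bibitem{LWX}
X.~Li, F.-Y. Wang, and L.~Xu.
Unadjusted Langevin algorithms for SDEs with H\"older drift.
{\em arXiv:2310.00232}, 2023.

\bibitem{LWWZ}
Z.~Liu, X.~Wang, X.~Wu, and X.~Zhang.
Non-asymptotic error analysis of explicit modified Euler methods for superlinear and non-contractive SODEs.
arXiv preprint, September 2025.

\bibitem{LW19}
D.~Luo and J.~Wang.
Refined basic couplings and Wasserstein-type distances for SDEs with L\'evy noises.
{\em Stochastic Process. Appl.}, 129:3129--3173, 2019.

\bibitem{LN26}
I.~Lytras and A.~Ntousis.
Error estimates for tamed Euler and randomized Euler schemes for SDEs with locally Lipschitz drift with applications to non-logconcave sampling and optimization.
{\em arXiv:2605.24937}, 2026.

\bibitem{NS94}
N.~Nisan and M.~Szegedy.
On the degree of Boolean functions as real polynomials.
{\em Comput. Complexity}, 4:301--313, 1994.

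\bibitem{PP23}
G.~Pag\`es and F.~Panloup.
Unadjusted Langevin algorithm with multiplicative noise: total variation and Wasserstein bounds.
{\em Ann. Appl. Probab.}, 33:726--779, 2023.

\bibitem{RT96}
G.~O. Roberts and R.~L. Tweedie.
Exponential convergence of Langevin distributions and their discrete approximations.
{\em Bernoulli}, 2:341--363, 1996.

\bibitem{SV79}
D.~W. Stroock and S.~R.~S. Varadhan.
{\em Multidimensional Diffusion Processes}.
Springer, Berlin, 1979.

\bibitem{TT90}
D.~Talay and L.~Tubaro.
Expansion of the global error for numerical schemes solving stochastic differential equations.
{\em Stochastic Anal. Appl.}, 8:483--509, 1990.

\bibitem{Wib18}
A.~Wibisono.
Sampling as optimization in the space of measures: the Langevin dynamics as a composite optimization problem.
In {\em Proceedings of the 31st Conference on Learning Theory}, PMLR 75, 2018.

\end{thebibliography}

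\end{document}
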